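\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Exact Energy, Critical Tasks and the Value of Lookahead in Downlink Scheduling with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The critical task decomposition of Miao, Mao and Cassandras computes the minimum-energy schedule of a real-time downlink for any given list of packets. We ask what this schedule costs, and what it looks like, under random traffic. For Poisson arrivals and a hard delay bound $D$, the problem is exactly solvable. For every $D$, and for random packet sizes and task-dependent energy functions, we give formulas for the minimum average power, the distribution of the optimal rates, the frequency of critical tasks and the average work of the decomposition algorithm. All four come from a representation of the optimal sample path by a family of finite dams. For finitely many smooth packet classes and $D\to\infty$, the algorithm, whose worst-case bound is quadratic, visits each packet twice on average. In the same limit, deadlines cost the best on-line controller six times as much power as they cost off-line if its lookahead window $H$ is $o(D^2)$. The factor falls to one if $H/D^2\to\infty$.
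\end{abstract}

\begin{IEEEkeywords}
transmission scheduling, energy-efficiency, hard deadlines, finite dams, average-case analysis, lookahead.
\end{IEEEkeywords}

\section{Introduction}

A transmitter saves energy by sending slowly, and deadlines limit how slowly it may send. For a known list of packets, the best compromise is found by convex optimization. A designer, however, must choose a battery, a delay bound and a prediction window before any packet has arrived. These choices require the performance of the optimal schedule as a function of the traffic statistics.

Yao, Demers and Shenker \cite{YDS} solved the off-line problem for a processor with one power function. Uysal-Biyikoglu, Prabhakar and El Gamal \cite{Lazy} introduced its wireless counterpart, and El Gamal et al.\ \cite{MoveRight} allowed the energy function to depend on the receiver. Zafer and Modiano \cite{Zafer} described the optimum for one energy function as a taut string. Miao, Mao and Cassandras \cite{MMC} treated Downlink Transmission Scheduling (DTS), where every packet has its own arrival time, deadline, size and energy function. Their Generalized Critical Task Decomposition Algorithm (GCTDA) solves $O(N^2)$ nonlinear systems for $N$ packets. Condat's denoising algorithm \cite{Condat} has a similar scan-and-restart structure, a quadratic worst case, and a running time observed to be linear.

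Less is known about random traffic. The experiments in \cite{MMC} use Poisson arrivals with a fixed delay bound, and obtain both the optimal energy and the loss of receding horizon control \cite{RH} by simulation. Chen, Neely and Mitra \cite{CNM} found a symmetry of the optimal schedule for identical packets and deduced its mean delay. Berry and Gallager \cite{BG} proved an inverse-square lower bound on the extra power needed to achieve a given mean delay over a fading channel.

The closest results concern a string confined to a tube of width $D$ around a Brownian path. Lifshits and Setterqvist \cite{LS} proved that the mean squared slope of the taut string has a limit. They also found an optimal Markovian pursuit, with a tangent feedback law and mean squared slope $\pi^2/D^2$. Schertzer \cite{Schertzer} described the renewal structure of the string. Lifshits and Podchishchailov \cite{LP} obtained its slope distribution and the off-line value $\pi^2/(6D^2)$. Thus the ratio six is already present in that model. These results concern a diffusion with one cost function. They do not determine the behavior of a packet system at a finite delay bound, and with task-dependent costs the optimum is no longer a taut string.

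In this paper we solve the Poisson DTS model exactly. First, we give formulas, valid for every delay bound, for the optimal power, the optimal rate distribution, the frequency of critical tasks and the work of GCTDA. We know of no earlier formula for these quantities under Poisson traffic, even for identical packets. Second, we show that the work of GCTDA tends to two visits per task, whatever the packet classes. Third, we prove that the factor six holds for the packet system against all controllers with window $o(D^2)$, and that $D^2$ is the window size at which it disappears.

Our method treats one level of marginal cost at a time. This idea is familiar in separable convex optimization \cite{Hochbaum}, and was used for load balancing on random graphs in \cite{AS}. For a single energy function, the resulting overflow is a form of the truncated variation studied in \cite{LM}.

Section II states the model. Section III contains the off-line results, Section IV treats on-line control, and Section V concludes. Proofs are in the Appendix.

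\section{The DTS Problem with Random Traffic}

Task $i$ has $v_i$ bits, an arrival time $a_i\ge0$ and a deadline $d_i>a_i$. Tasks are numbered and served in order of arrival. Spending time $\tau$ on a bit of task $i$ costs energy $\omega_i(\tau)$. Put $f_i(s)=v_i\omega_i(s/v_i)$. In terms of the service times $s_i$, the problem of \cite{MMC} is
\begin{align*}
\textbf{P1:}\quad&\min_{s_1,\ldots,s_N>0}\ \sum_{i=1}^N f_i(s_i)\\
\text{s.t.}\quad&x_i=\max(x_{i-1},a_i)+s_i\le d_i,\quad x_0=0.
\end{align*}
We keep the hypothesis made there.

\begin{assumption}\label{A1}
Each $\omega_i\ge0$ is a decreasing, strictly convex and differentiable function on $(0,\infty)$, with $\dot\omega_i(0+)=-\infty$.
\end{assumption}

The unique optimum is denoted by $s_i^*,x_i^*$. We call $P_i=-f_i'(s_i^*)$ the \emph{price} of task $i$. The problem separates into \emph{busy periods} (BPs), with a break after every task for which $d_i<a_{i+1}$. If $i$ and $i+1$ are in one BP, then $i$ is \emph{right-critical} when $P_i>P_{i+1}$ and \emph{left-critical} when $P_i<P_{i+1}$.

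The \emph{demand} $S_i(p)$ of task $i$ at price $p>0$ is the solution $s$ of $-f_i'(s)=p$. It decreases continuously from $\infty$ to $0$, and $s_i^*=S_i(P_i)$. By Fubini's theorem,
\begin{equation}\label{layer}
f_i(s)=f_i(\infty)+\int_0^\infty (S_i(p)-s)^+\,dp .
\end{equation}

In this notation GCTDA works as follows. A scan begins with a task $j$ whose optimal starting time $t$ is known, and \emph{visits} $m=j,j+1,\ldots$. Each visit solves two nonlinear systems, which give the end points of
\[
I_m=\Big\{p:\ a_{m+1}\le t+\sum_{i=j}^m S_i(p)\le d_m\Big\}.
\]
For the last task of the BP, $a_{m+1}$ is replaced by $d_m$. The scan stops when $I_m$ misses $I_j\cap\cdots\cap I_{m-1}$. By \cite[Theorem 3.1]{MMC}, the first critical task then lies in $\{j,\ldots,m-1\}$, and its price is the end point of this intersection nearest to $I_m$. The next scan begins just after that task. If no stop occurs, the rest of the BP has a single price. As in \cite{MMC}, we measure work by the number of systems solved, which is twice the number of visits.

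\begin{assumption}\label{A2}
Arrivals form a Poisson process of rate $\lambda$, and $d_i=a_i+D$. The pairs $(v_i,\omega_i)$ are i.i.d.\ and independent of the arrivals, with $\E f_i(D)<\infty$.
\end{assumption}

We omit the index for a generic task. The load
\[
\rho(p)=\lambda\E S(p)
\]
is finite by (\ref{layer}), and equals $1$ at a unique price $p_0$. The BPs are finite and i.i.d., so the optimal schedule is also defined for a two-sided stationary sequence of tasks. By the ergodic theorem, long-run averages per task are expectations for task $0$ in that sequence. We write $J(D)=\lambda\E f_0(s_0^*)$ for the minimum average power and $G(D)$ for the average number of GCTDA visits per task.

\section{Main Results for the Off-line Optimum}

\subsection{Dam Representation of the Optimal Sample Path}

Fix $p>0$. Give every task its demand $S_i(p)$, and discard whatever does not fit before the deadline. With $y_0=0$, this defines
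\begin{align*}
\hat y_i&=\max(y_{i-1},a_i)+S_i(p),\\
y_i&=\min(\hat y_i,d_i),\qquad \ell_i(p)=(\hat y_i-d_i)^+ .
\end{align*}
We call this system the \emph{dam at price $p$}. Its content is $(y_i-t)^+$ for $a_i\le t<a_{i+1}$, and task $i$ \emph{overflows} if $\ell_i(p)>0$. No single dam involves any optimization, but together they determine the optimum. The next lemma holds for arbitrary arrivals and deadlines.

\begin{lem}\label{L1}
Under Assumption \ref{A1}:

\emph{(i)} $P_i>p$ if and only if some task $n\ge i$ overflows and $y_m>a_{m+1}$ for all $i\le m<n$.

\emph{(ii)} The optimal cost of \textbf{P1} is
\[
\sum_{i=1}^N f_i(\infty)+\int_0^\infty\sum_{i=1}^N\ell_i(p)\,dp .
\]
\end{lem}

Part (i) says that $P_i>p$ exactly when, from the arrival of task $i$ onward, the dam overflows before it empties.

\subsection{Minimum Power and Optimal Rates}

From now on Assumptions \ref{A1} and \ref{A2} are in force. Each dam is then an M/G/1 dam of capacity $D$. Put $K_p(y)=\lambda\PP(S(p)>y)$. The \emph{scale function} $W_p$ vanishes for $x<0$ and solves
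\begin{equation}\label{W}
W_p(x)=1+\int_0^xW_p(x-y)K_p(y)\,dy,\quad x\ge0 .
\end{equation}
If $\Sigma_j$ is a sum of $j$ independent copies of $S(p)$, Laplace transformation gives
\[
W_p(x)=\sum_{j\ge0}\frac{(-\lambda)^j}{j!}\,
\E\big[(x-\Sigma_j)^je^{\lambda(x-\Sigma_j)};\ \Sigma_j\le x\big].
\]
This is a finite sum when there are finitely many packet classes. The measure $W_p(dx)$ has a unit atom at $0$. On $(0,\infty)$ its density is the right derivative
\begin{equation}\label{Wprime}
W_p'(x)=\lambda\big[W_p(x)-\E W_p(x-S(p))\big].
\end{equation}
We often omit $p$. The following facts are classical. Part (a) is from \cite{Takacs}, together with the fact that Poisson arrivals see time averages \cite{Wolff}. Parts (b) and (c) are \cite[Theorems 8.1 and 8.7]{Kyprianou}, applied to the unused capacity.

\begin{lem}\label{L2}
\emph{(a)} The stationary content, seen at a fixed time or by an arriving task, has distribution function $W(x)/W(D)$ on $[0,D]$.

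\emph{(b)} From content $\xi$, the dam empties before it overflows with probability $W(D-\xi)/W(D)$.

\emph{(c)} Before either event, the expected time spent in $dx$ is
\[
\big[W(D-\xi)W(x)/W(D)-W(x-\xi)\big]\,dx .
\]
\end{lem}

Define
\begin{gather*}
u(p)=\frac1{W_p(D)},\qquad \eta(p)=\frac{W_p'(D)}{\lambda W_p(D)},\\
h_p(x)=u(p)\,\E W_p(D-x-S(p)).
\end{gather*}
If a task finds content $x$, then $h(x)$ is the probability that the dam empties before this task or a later one overflows. By (\ref{Wprime}), $\eta=1-h(0)$.

Both $u$ and $\eta$ have two meanings. By (a), $u$ is the probability that a task finds the dam empty, and $\eta$ is the probability that it overflows. By (b), $u$ is the probability that a full dam empties before overflowing. Also by (b), $\eta$ is the probability that an arrival to an empty dam leads to an overflow before the dam is empty again.

\begin{thm}\label{T1}
For every $D>0$,
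\begin{equation}\label{J}
J(D)=\lambda\E f(\infty)+\int_0^\infty\Big[\rho(p)-1+\frac1{W_p(D)}\Big]dp ,
\end{equation}
where both sides may be infinite. Moreover,
\[
\PP(P_0\le p\mid v_0,\omega_0)
=\frac{\int_{[0,D]}W_p(D-x-S_0(p))\,W_p(dx)}{W_p(D)^2}.
\]
\end{thm}

Since $P_0\le p$ means that the rate of task $0$ is at most $v_0/S_0(p)$, the second formula gives the optimal rate distribution of every packet class.

As an example, let sizes be exponential with mean one, and let rate $R$ require power $\Pi(R)$, with $\Pi$ smooth and $\Pi(0)=0$. Then $p=R\Pi'(R)-\Pi(R)$ and
\[
W_p(x)=\frac{R-\lambda e^{-(R-\lambda)x}}{R-\lambda}.
\]
Formula (\ref{J}) becomes
\[
J(D)=\lambda\Pi'(0)+\lambda\int_0^\infty
\frac{(R-\lambda)\,\Pi''(R)}{Re^{(R-\lambda)D}-\lambda}\,dR .
\]
For the Shannon law $\Pi(R)=e^R-1$, this is finite exactly when $D>1$, at every arrival rate.

\subsection{Critical Tasks and the Work of GCTDA}

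Whether a task is critical depends on both the past and the future. Lemma \ref{L1} reduces this to a comparison between two independent prices, one from each side. Their distributions are given by $u$ and $\eta$.

\begin{thm}\label{T2}
For every $D>0$, the fractions of left-critical and of right-critical tasks both equal
\[
\kappa(D)=\int\eta(p)\,du(p),
\]
and
\[
G(D)=1+\int n_\uparrow(p)\,du(p)-\int n_\downarrow(p)\,d\eta(p).
\]
These are Stieltjes integrals over $0<p<\infty$, and
\begin{align*}
n_\downarrow&=\lambda u\int_0^D h(x)W(x)\,dx,\\
n_\uparrow&=\int_{[0,D]}(1-h(x))\,\big[W(dx)-\lambda\eta W(x)\,dx\big].
\end{align*}
\end{thm}

\subsection{Long Delay Bounds}

The remaining results use a regularity condition. It covers Shannon and power-law costs with finitely many channel gains and packet sizes.

\begin{assumption}\label{A3}
The pair $(v,\omega)$ takes finitely many values. Each $\omega$ is $C^3$ with $\ddot\omega>0$, and $|\dot\omega(\tau)|\le e^{C/\tau}$ for some $C$ and all small $\tau$.
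\end{assumption}

Put
\[
J_\infty=\lambda\E f(S(p_0)),\quad
\sigma^2=\lambda\E S(p_0)^2,\quad \beta=-\rho'(p_0)>0 .
\]
Let $\mu=1-\rho(p)$, and let $\bar S$ be the largest value of $S(p)$. Define $\gamma=\gamma(p)$ by $\int_0^\infty e^{\gamma y}K_p(y)\,dy=1$. Then $\gamma$ is continuous and strictly increasing, and has the sign of $\mu$.

\begin{lem}\label{L3}
Under Assumption \ref{A3}, for $x>0$,
\begin{gather*}
\frac{1-e^{-\gamma x}}{\mu}\le W(x)\le\frac{1-e^{-\gamma(x+\bar S)}}{\mu},\\
\frac{\gamma}{e^{\gamma(x+\bar S)}-1}\le\frac{W'(x)}{W(x)}\le\frac{\gamma}{e^{\gamma x}-1}.
\end{gather*}
At $p=p_0$ the bounds are read as their limits.
\end{lem}

\begin{thm}\label{T3}
Under Assumption \ref{A3}, as $D\to\infty$,
\begin{gather*}
J(D)-J_\infty\sim\frac{\pi^2\sigma^4}{12\beta D^2},\qquad
\kappa(D)\sim\frac{\pi^2\sigma^2}{6\lambda D^2},\\
G(D)\to2 .
\end{gather*}
\end{thm}

Thus $J_\infty$ is the power needed in the limit of no deadlines. A BP contains $e^{\lambda D}$ tasks on average, so the quadratic bound of \cite{MMC}, applied to each BP, allows work per task that is exponential in $D$. In fact GCTDA solves four systems per task in the limit.

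\section{On-line Control with a Lookahead Window}

A \emph{controller with window $H$} starts with an empty system at time $0$. When a service begins at time $t$, it chooses the service time knowing all tasks that arrive by $t+H$. It may randomize and use the traffic statistics, and it must meet every deadline. The receding horizon controller of \cite{MMC} uses a window of this kind.

Let $J(D,H)$ be the infimum, over such controllers, of
\[
\limsup_{t\to\infty}\frac1t\,\E\sum_{a_i\le t}f_i(s_i).
\]
We compare the extra power that deadlines require on-line and off-line.

\begin{thm}\label{T4}
Under Assumption \ref{A3}, let $D\to\infty$ and $H=H(D)\ge0$. Then
\[
\frac{J(D,H)-J_\infty}{J(D)-J_\infty}\longrightarrow
\begin{cases}6,& H/D^2\to0,\\ 1,& H/D^2\to\infty.\end{cases}
\]
\end{thm}

In particular, a window of any fixed number of delay bounds is, to leading order, no better than no window. The following controllers give the upper bounds.

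\emph{Controller A ($H=0$).} Fix $\theta>1$ and a large constant $b$. Put $D'=D-2$, $k=\pi/(D'+2b)$, and
\[
r(x)=\frac{\sin(k(x+b))}{k},\qquad
q(x)=-\frac{\theta\sigma^2}{\beta}\,\frac{r'(x)}{r(x)} .
\]
This is the tangent law of \cite{LS}, slightly strengthened and applied to the price. Slot $n$ consists of the $N_n$ tasks that arrive in $(n,n+1]$. Starting from $V_0=0$, compute
\begin{align*}
Z_n&=\sum_{i\text{ in slot }n}S_i(p_0+q(V_n))-1,\\
V_{n+1}&=\min\big(D',(V_n+Z_n)^+\big).
\end{align*}
A task of slot $n$ receives service time $S_i(p_0+q(V_n))$, with one exception. If it starts at or after time $n+1$, and $V_n+Z_n>D'$, it receives $1/N_n$.

\emph{Controller B ($H\ge D^2$).} All tasks arriving in $(nH,(n+1)H]$ are known when the first of them starts. Solve \textbf{P1} for these tasks, with arrival times $\max(a_i,nH+D/2)$ and deadlines $\min(d_i,(n+1)H+D/2)$. Use the resulting service times.

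\section{Conclusions}

The optimal DTS schedule is determined by a family of finite dams, one for each price of transmission time. Under Poisson arrivals this gives its power, its rates, the frequency of its critical tasks and the work of GCTDA at every delay bound. For long delay bounds, lookahead begins to matter at windows of order $D^2$. We have not determined the limiting ratio when $H/D^2$ tends to a positive constant. We have also imposed no peak power limit, since Poisson traffic eventually makes any such limit infeasible unless packets may be dropped.

\begin{center}
APPENDIX
\end{center}

\textbf{Proof of Lemma \ref{L1}:} We use two optimality conditions, which follow from \cite[Lemmas 3.1, 3.2 and 3.4]{MMC}:
\begin{itemize}
\item[(C1)] If $i=N$, or $x_i^*<a_{i+1}$, or $P_i>P_{i+1}$, then $x_i^*=d_i$.
\item[(C2)] If $P_i<P_{i+1}$, then $x_i^*\le a_{i+1}$.
\end{itemize}
Indeed, if either failed, moving $x_i^*$ slightly while fixing the other departures would lower the cost.

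Call task $i$ high if $P_i>p$ and low otherwise. Divide the tasks into maximal runs of one kind.

Consider a low run $j,\ldots,n$. We have $y_{j-1}\le x_{j-1}^*$, because either $j=1$ or $x_{j-1}^*=d_{j-1}$ by (C1). Since $S_i(p)\le s_i^*$ in the run, induction gives $\hat y_i\le x_i^*\le d_i$. Hence no task of the run overflows. If $n<N$, then $y_n\le x_n^*\le a_{n+1}$ by (C2). The condition in (i) therefore fails for every low task.

Consider a high run $j,\ldots,n$. By the preceding paragraph, both systems start task $j$ at $a_j$. Since $S_i(p)>s_i^*$, induction gives $\hat y_i>x_i^*$ and $y_i\ge x_i^*$. There are two cases.

\emph{Case 1:} $x_i^*=d_i$. Then task $i$ overflows and $y_i=x_i^*$.

\emph{Case 2:} $x_i^*<d_i$. Then $y_i>x_i^*\ge a_{i+1}$ by (C1).

Task $n$ is in Case 1 by (C1), which proves (i).

In both cases the two systems have the same idle time after task $i$. They also start and finish the high run together. Its total overflow is therefore $\sum_{i=j}^n(S_i(p)-s_i^*)$. Summing over runs gives
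\[
\sum_i\ell_i(p)=\sum_i(S_i(p)-s_i^*)^+ .
\]
Integration over $p$ and (\ref{layer}) give (ii). $\blacksquare$

\textbf{Proof of Theorem \ref{T1}:} Every dam is empty at the start of every BP. Summing Lemma \ref{L1}(ii) over BPs gives
\[
J(D)=\lambda\E f(\infty)+\int_0^\infty\lambda\E\ell_0(p)\,dp .
\]
Work enters the dam at rate $\rho$ and is served at rate $1-u$. Hence $\lambda\E\ell_0=\rho-1+u$, which proves (\ref{J}).

The content $x$ found by task $0$ has law $W(dx)/W(D)$. It is independent of $(v_0,\omega_0)$ and of the later traffic. By Lemmas \ref{L1}(i) and \ref{L2}(b), the conditional probability of $P_0\le p$ is $W(D-x-S_0(p))/W(D)$. Integrating over $x$ completes the proof. $\blacksquare$

\textbf{Proof of Theorem \ref{T2}:} Demands are continuous and decreasing in $p$. We can therefore define thresholds by the following equivalences:
\begin{itemize}
\item $p<U$: task $0$ overflows.
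\item $p<U^+$: a dam that is full just after $a_0$ overflows before it empties.
\item $p\ge Y$: task $1$ finds the dam empty.
\item $p<Y^+$: a dam that is empty when task $1$ arrives overflows before it is empty again.
\end{itemize}
The variables $U$ and $U^+$ depend on disjoint sets of interarrival times and pairs $(v_i,\omega_i)$, so they are independent. The same holds for $Y$ and $Y^+$. The two meanings of $u$ and $\eta$ give
\begin{gather*}
\PP(U>p)=\PP(Y^+>p)=\eta(p),\\
\PP(U^+\le p)=\PP(Y\le p)=u(p).
\end{gather*}
The function $u$ is continuous by (\ref{W}), because $K_p$ is bounded and is $L^1$-continuous in $p$. Since $S_i(0+)=\infty$, each of the events $U^+>0$ and $Y>0$ is equivalent to $a_1<d_0$. Up to a null set, this says that tasks $0$ and $1$ share a BP.

On this event, Lemma \ref{L1}(i) shows that $P_1\le p<P_0$ exactly when $U^+\le p<U$. It also shows that $P_0\le p<P_1$ exactly when $Y\le p<Y^+$. Thus task $0$ is right-critical exactly when $0<U^+<U$, and then $P_0=U$. It is left-critical exactly when $0<Y<Y^+$, and then $P_0=Y$. Both events have probability $\int\eta\,du$.

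Each task is visited once by the scan that fixes its service time. We charge all other visits of a scan to the critical task which that scan finds. Suppose this is task $0$, and the scan stops at $m$. Then $P_0$ belongs to all earlier intervals of the scan, but not to $I_m$. So $m$ is the first index at which the schedule, continued at price $P_0$, has a departure outside $[a_{m+1},d_m]$. This includes the end of a BP, where that interval is empty. The charge is $m$.

Condition on $U=p$. Up to null events, the charge for a right-critical task counts the arrivals to a full dam before it empties, on the event that it empties before overflowing. By Lemma \ref{L2}(c), the occupation density is $uW(x)$. Arrivals occur at rate $\lambda$, and an arrival at content $x$ leads to the required event with probability $h(x)$. The expected charge is $n_\downarrow(p)$.

Condition instead on $Y=p>0$. The charge for a left-critical task counts the arrivals from task $1$ through the first overflow, on the event that the dam does not empty first. Task $1$ contributes $1-h(0)$. Averaging Lemma \ref{L2}(c) over $\xi=S(p)$ and using (\ref{Wprime}), we obtain the subsequent occupation density
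\[
(1-\eta)W(x)-\E W(x-S)=W'(x)/\lambda-\eta W(x).
\]
The expected charge is therefore $n_\uparrow(p)$. Integration against the laws of $U$ and $Y$ gives $G(D)$. $\blacksquare$

\textbf{Proof of Lemma \ref{L3}:} The function $F(x)=(1-e^{-\gamma x})/\mu$ has the sign of $x$, and
\[
F(x)=1+\int_0^{\bar S}F(x-y)K(y)\,dy\quad\text{for all real }x .
\]
On $x\ge0$, it follows that $F$ is a subsolution of (\ref{W}) and $F(\cdot+\bar S)$ is a supersolution. Iterating (\ref{W}) gives the first pair of bounds.

Let $X_t=\sum_{0<a_i\le t}S_i(p)-t$. Since $\E e^{\gamma S}=1+\gamma/\lambda$, the process $e^{\gamma X_t}$ is a martingale. Take an independent demand $S$, and stop $S+X_t$ when it reaches $0$ or exceeds $x$. The second event has probability $W'(x)/(\lambda W(x))$, and on it the stopped value $\zeta$ lies in $(x,x+\bar S]$. Optional stopping gives
\[
1/\lambda=\E\big[(e^{\gamma\zeta}-1)/\gamma;\ \zeta>x\big].
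\]
The integrand increases with $\zeta$, which gives the second pair. At $p_0$, use $F(x)=2x/\sigma^2$ and the martingale $X_t$. $\blacksquare$

We will also use the maximal inequality for this martingale:
\begin{equation}\label{max}
\PP\big(\sup\nolimits_t\gamma X_t\ge a\big)\le e^{-a}.
\end{equation}

\textbf{Proof of Theorem \ref{T3}:} Put $z=\gamma D$ and $B(z)=z/(e^z-1)$. Throughout, $D$ is large, and $c,C>0$ do not depend on $p$ or $D$.

\emph{Step 1: Bounds for all prices.} Since $\mu=\int(e^{\gamma y}-1)K(y)\,dy$, as $p\to p_0$ we have
\begin{equation}\label{local}
\mu/\gamma\to\sigma^2/2,\qquad \gamma\sim2\beta(p-p_0)/\sigma^2 .
\end{equation}
For large $p$, Assumption \ref{A3} gives $\bar S\le C/\ln p$. Also $\gamma\ge1/\bar S$ once $\lambda(e-1)\bar S\le1$. Thus $|\gamma|\ge c\ln(1+|p-p_0|)$ for all $p$. Writing $p=p_0+y/D$, we get, for $a>0$ and $D\ge D_0$,
\begin{equation}\label{dom}
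e^{-a|z|}\le(1+|y|/D_0)^{-acD_0}.
\end{equation}
For large $D_0$, the right side is integrable in $y$.

Next,
\begin{equation}\label{global}
\lambda D\eta\le B(z),\qquad Du\le CB(-z).
\end{equation}
The first bound is in Lemma \ref{L3}. That lemma gives the second for $p\ge p_0/2$, where $\mu/\gamma$ is bounded. For $p<p_0/2$, use $|z|\ge cD$ and $u\le e^{-|z|}$, which follows from (\ref{max}).

\emph{Step 2: Local limits.} Put $g_z(y)=(1-e^{-zy})/(1-e^{-z})$. By Lemma \ref{L3} and (\ref{local}), uniformly for bounded $z$,
\begin{equation}\label{lim1}
\lambda D\eta\to B(z),\qquad Du\to\tfrac{\sigma^2}{2}B(-z).
\end{equation}
In the same way, for $x=Dy$ with $0<y<1$,
\begin{gather*}
uW(x)\to g_z(y),\qquad h(x)\to g_z(1-y),\\
W'(x)-\lambda\eta W(x)\to\tfrac{2}{\sigma^2}(1-g_z(y)).
\end{gather*}
These functions are uniformly bounded; for $x\le1$, use $W'\le\lambda W$. Let $A(z)=\int_0^1g_z(y)g_z(1-y)\,dy$. Since $1-g_z(y)=g_{-z}(1-y)$, we obtain, again uniformly for bounded $z$,
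\begin{equation}\label{lim2}
n_\downarrow/D\to\lambda A(z),\qquad n_\uparrow/D\to\tfrac{2}{\sigma^2}A(-z).
\end{equation}

\emph{Step 3: Power.} By (\ref{layer}), $J_\infty=\lambda\E f(\infty)+\int(\rho-1)^+dp$. Hence
\[
J(D)-J_\infty=\int_0^\infty(u-\mu^+)\,dp .
\]
Lemma \ref{L3} and (\ref{global}) give
\[
0\le D(u-\mu^+)\le CB(|z|)\le Ce^{-|z|/2}.
\]
By (\ref{lim1}), $D(u-\mu^+)\to\sigma^2B(|z|)/2$. Using (\ref{local}), (\ref{dom}) and dominated convergence,
\[
D^2(J(D)-J_\infty)\to\frac{\sigma^4}{4\beta}\int_{\mathbb R}B(|z|)\,dz=\frac{\pi^2\sigma^4}{12\beta}.
\]

\emph{Step 4: Tails of the other integrals.} Always $n_\downarrow\le\lambda D$. For $z<0$, Lemma \ref{L2}(b) and (\ref{max}) give $uW(x)\le e^{\gamma(D-x)}$ and $h(x)\le e^{\gamma x}$. In that case $n_\downarrow\le\lambda De^{z}$.

Let $z\ge1$. Then $\mu\ge c/D$, and (\ref{max}) gives
\[
1-h(x)\le(1+\gamma/\lambda)e^{-\gamma(D-x)}.
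\]
Lemma \ref{L3} gives $W(D)\le1/\mu$ and $W(D)-W(x)\le e^{-\gamma x}/\mu$. Integration by parts yields $\int_{[0,D]}e^{\gamma x}W(dx)\le(1+z)/\mu$. Hence $n_\uparrow\le CDz^2e^{-z}$.

Let $z\le-1$. The process $S+X_t$ has drift $|\mu|$. When it reaches $0$ or exceeds $D$, its mean is at most $\eta(D+\bar S)$. Wald's identity bounds the expected number of arrivals up to that time, and gives
\[
n_\uparrow\le1+\lambda\eta(D+\bar S)/|\mu|\le CD .
\]
For the last inequality, note that $\lambda\eta\le2|\gamma|$ by (\ref{global}). Moreover, $|\gamma|(1+\bar S)/|\mu|$ is bounded on $(0,p_0)$, by (\ref{local}), $|\gamma|<\lambda$ and $\bar S\le C\rho$.

The functions $u$ and $\eta$ are monotone, so (\ref{global}) bounds the masses of $du$ and $-d\eta$. It follows that, for $j\ge1$, the range $j\le|z|\le j+1$ contributes at most $Cj^3e^{-j}$ to each of
\[
D^2\!\int\eta\,du,\qquad\int n_\uparrow\,du,\qquad-\!\int n_\downarrow\,d\eta .
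\]

\emph{Step 5: Evaluation.} On bounded ranges of $z$, the rescaled measures converge weakly by (\ref{lim1}), and the rescaled integrands converge uniformly by (\ref{lim1}) and (\ref{lim2}). With Step 4 this gives
\begin{gather*}
D^2\kappa(D)\to\frac{\sigma^2}{2\lambda}\int_{\mathbb R}B(z)\,d[B(-z)],\\
G(D)\to1-2\int_{\mathbb R}A(z)\,dB(z).
\end{gather*}
Put $t=z/2$ and $w(t)=t\coth t$. Direct calculation gives
\begin{gather*}
B(\pm z)=w\mp t,\qquad A(z)=\frac{(w+t)(w-1)}{2t^2},\\
w-tw'=\frac{t^2}{\sinh^2t},\qquad w''=\frac{2(w-1)}{\sinh^2t}.
\end{gather*}
Both $(w-t)(1+w')$ and $(w+t)(1-w')$ have even part $w-tw'$. Therefore
\begin{gather*}
\int B(z)\,d[B(-z)]=\int_{\mathbb R}\frac{t^2}{\sinh^2t}\,dt=\frac{\pi^2}{3},\\
-2\int A\,dB=\frac12\int_{\mathbb R}w''\,dt=1 .\quad\blacksquare
\end{gather*}

\textbf{Proof of Theorem \ref{T4}:} We prove a lower bound for short windows, and then analyze the two controllers.

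\emph{Step 1: Lower bound for $H=o(D^2)$.} Put $L=D+H$ and $T=D^{3/2}L^{1/4}$. Then $L=o(T)$, $D\sqrt L=o(T)$ and $T=o(D^2)$.

Fix $\epsilon>0$ and $0<a<\pi$, and put $\tilde\beta=(1+\epsilon)\beta$. Extend
\[
\phi(y)=-(\sigma^2/\tilde\beta)\ln\cos(a(y-\tfrac12)),\quad 0\le y\le1,
\]
to a convex $C^3$ function on $\mathbb R$ whose first three derivatives are bounded. The function $\Phi(x)=\phi(x/D)$ satisfies
\begin{equation}\label{HJB}
\sigma^2\Phi''-\tilde\beta\,\Phi'^2=\frac{a^2\sigma^4}{\tilde\beta D^2}\quad\text{on }[0,D].
\end{equation}

Take any controller. Let $V_n\in[0,D]$ be the time remaining, at $nT$, until all tasks that have arrived by $nT$ depart. It is determined by the controller's randomness and the traffic up to $nT+L$.

Block $n$ consists of the tasks arriving in $(nT,(n+1)T]$. Their total service time is at most $T+\Delta$, where $\Delta=V_{n+1}-V_n$. With sums over this block, put
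\[
Z=\sum S_i(p_0)-T,\qquad M=\sum|S_i'(p_0)| .
\]
The function $m_i(p)=\min_s\,(f_i(s)+ps)$ has derivative $S_i(p)$. For all sufficiently small $|q|$, the energy $\mathcal E_n$ of the block therefore satisfies
\begin{align*}
\mathcal E_n&\ge\sum m_i(p_0+q)-(p_0+q)(T+\Delta)\\
&\ge\Big[\sum m_i(p_0)-p_0T\Big]-p_0\Delta\\
&\qquad+q(Z-\Delta)-\tfrac{1+\epsilon}{2}Mq^2 .
\end{align*}
The bracket has mean $TJ_\infty$. The inequality holds on every sample path, so we may take $q=\Phi'(V_n+Z)=O(1/D)$. Convexity gives
\[
q(Z-\Delta)\ge\Phi(V_n+Z)-\Phi(V_{n+1}).
\]
With $\Psi(x)=p_0x+\Phi(x)$, it follows that
\begin{multline}\label{block}
\E\big[\mathcal E_n+\Psi(V_{n+1})-\Psi(V_n)\big]-TJ_\infty\\
\ge\E\big[\Phi(V_n+Z)-\Phi(V_n)-\tfrac{1+\epsilon}{2}M\Phi'(V_n+Z)^2\big].
\end{multline}

Write $Z=Z'+Z''$, where $Z'$ is the net input in the first $L$ time units of the block. Then $Z''$ is centered and independent of $(V_n,Z')$. Hence
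\begin{gather*}
|\E[\Phi'(V_n)Z]|\le C\sqrt L/D,\\
\E[\Phi''(V_n)Z^2]\ge\sigma^2(T-L)\,\E\Phi''(V_n).
\end{gather*}
The third-order Taylor remainder has mean $O(T^{3/2}/D^3)$. Replacing $M$ by its mean $\beta T$ changes (\ref{block}) by $O(\sqrt T/D^2)$. Then replacing $\Phi'(V_n+Z)$ by $\Phi'(V_n)$ changes it by $O(T^{3/2}/D^3)$.

All these errors are $o(T/D^2)$, uniformly over $n$ and the controller. By (\ref{HJB}), the right side of (\ref{block}) is at least
\[
\frac{T}{D^2}\Big(\frac{a^2\sigma^4}{2\tilde\beta}-o(1)\Big).
\]
On averaging over $n$, the bounded $\Psi$ terms telescope. Letting $D\to\infty$, and then $a\to\pi$ and $\epsilon\to0$, we obtain
\begin{equation}\label{lower}
\liminf D^2\big(J(D,H)-J_\infty\big)\ge\frac{\pi^2\sigma^4}{2\beta}.
\end{equation}

\emph{Step 2: Feasibility of Controller A.} We have $r''=-k^2r$ and $r'^2=1-k^2r^2$. On $[0,D']$,
\[
2b/\pi\le r(x)\le\min(x,D'-x)+b .
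\]
Take $b$ so large that $r\ge1$ and $|q|\le p_0/2$. The demands used are then bounded by a constant $\bar s$, and we take $D'\ge\bar s$. The controller is causal, since $V_n$ is known at time $n$, while $Z_n$ and $N_n$ are known at time $n+1$.

We claim that all slots before $n$ are completed by $n+1+V_n$. Suppose this holds for $n$. If $V_n+Z_n\le D'$, slot $n$ is completed by
\[
n+1+V_n+(Z_n+1)\le n+2+V_{n+1}.
\]
Otherwise $V_{n+1}=D'$. The earlier slots, and all tasks started before $n+1$, finish by $n+1+D'$. The remaining tasks of slot $n$ take at most one time unit. This proves the claim. Every task of slot $n$ thus departs by $n+D$, and meets its deadline.

\emph{Step 3: Cost of Controller A.} Condition on $V_n=x$, and write $r=r(x)$ and $\chi=r'(x)/r(x)$. The variable $Z=Z_n$ has uniformly bounded moments of every order, and
\[
\E Z=\theta\sigma^2\chi+O(r^{-2}),\qquad \E Z^2=\sigma^2+O(r^{-1}).
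\]
Here and in the next display, the constants do not depend on $b$ or $D$.

Let $F$ be $1/r$ or $-\ln r$, and put $\Delta F=F(V_{n+1})-F(x)$. On $\{|Z|\le r/2\}$, the function $r$ is at least $r(x)/2$ between $x$ and $x+Z$. Clipping $x+Z$ to $[0,D']$ can only lower $F$, so Taylor's formula bounds $\Delta F$. On the complement, $|\Delta F|\le|Z|$, and $\E[|Z|+Z^2;\,|Z|>r/2]=O(r^{-4})$. Using $(1/r)''=2r^{-3}-k^2r^{-1}$ and $(-\ln r)''=\chi^2+k^2$, we get
\begin{align*}
\E\Delta(1/r)&\le-\frac{(\theta-1)\sigma^2}{r^3}
+\frac{(\theta-\frac12)\sigma^2k^2}{r}+O(r^{-4}),\\
\E\Delta(-\ln r)&\le-(\theta-\tfrac12)\sigma^2\chi^2+\tfrac12\sigma^2k^2+O(r^{-3}).
\end{align*}
Fix $b$ so large that the first error term is at most $(\theta-1)\sigma^2/(2r^3)$. From here on, constants may depend on $b$ and $\theta$.

Let $\langle\cdot\rangle$ denote the upper limit of time-averaged expectations. Both left sides telescope. The first inequality and Jensen's inequality give
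\[
\langle r^{-3}\rangle\le Ck^2\langle r^{-3}\rangle^{1/3},
\quad\text{so}\quad\langle r^{-3}\rangle=O(k^3).
\]
The second then gives $\langle\chi^2\rangle\le k^2+O(k^3)$.

The derivative of $\lambda\E f(S(p))+p_0\rho(p)$ is $(p_0-p)\rho'(p)$. If every task of the slot received its demand, the expected energy of the slot would therefore be
\[
J_\infty-p_0\E Z+\tfrac12\beta q(x)^2+O(r^{-3}).
\]
Since $Z\ge-1$, we have $-Z\le x-V_{n+1}+\mathbf 1_{\{x<1\}}$. The difference $x-V_{n+1}$ telescopes, and the indicator is at most $(b+1)^3r^{-3}$.

By Assumption \ref{A3}, the exceptional service times cost at most $Ce^{CN_n}$ in total. They occur only if $r\le Z+b\le\bar sN_n+b$. Since $N_n$ is Poisson, their expected cost is at most
\[
Cr^{-3}\,\E\big[(\bar sN_n+b)^3e^{CN_n}\big]=O(r^{-3}).
\]
Altogether,
\[
J(D,0)\le J_\infty+\frac{\theta^2\sigma^4k^2}{2\beta}+O(k^3).
\]
Let $D\to\infty$ and then $\theta\to1$. Since $J(D,H)\le J(D,0)$, this matches (\ref{lower}). Theorem \ref{T3} now gives the limit $6$.

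\emph{Step 4: Controller B.} The plans for different blocks occupy disjoint time intervals. Starting each task as early as possible only advances departures, so all deadlines are met.

Consider the block $(0,H]$ and a price $p\ne p_0$. Feed its tasks to two dams of capacity $D$: a stationary dam $V$, and a dam $\tilde V$ with $\tilde V_0=D/2$. Let $\Omega,\tilde\Omega$ be their total overflows and $I,\tilde I$ their idle times in the block.

The dam of the modified instance has departures $\min(\tilde y_i,H+D/2)$, where $\tilde y_i$ are those of $\tilde V$. It has the same idle time between tasks. Its total overflow is therefore $\tilde\Omega+(\tilde V_H-D/2)^+$. By Lemma \ref{L1}(ii) and Theorem \ref{T1}, the expected energy of the block is $HJ(D)+\int\delta(p)\,dp$, where
\begin{align*}
\delta(p)&=\E\big[\tilde\Omega-\Omega+(\tilde V_H-D/2)^+\big]\\
&=\E\big[\tilde I-I+(D/2-\tilde V_H)^+\big].
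\end{align*}
The second equality is conservation of work.

The two dams keep their order, and any difference in overflow or idle time reduces the gap between them by that amount. Hence $\tilde\Omega-\Omega\le D/2$ and $\tilde I-I\le D/2$.

Let $p>p_0$. Once $\tilde V$ has emptied, $\tilde V\le V$. Until then, $\tilde V_t\le D/2+X_t$. Thus $\tilde\Omega>\Omega$ requires $\sup_tX_t>D/2$. Similarly, $\tilde V_H>D/2$ requires $V_H>D/2$ or $X_H>0$. By (\ref{max}) and Lemma \ref{L2}(a),(b), the events $\sup_tX_t>D/2$ and $V_H>D/2$ each have probability at most $e^{-z/2}$.

For $p<p_0$, use the second expression for $\delta$, with emptying and overflowing interchanged. In both cases,
\[
\delta(p)\le D\big[e^{-|z|/2}+\PP(\gamma X_H>0)\big].
\]
Since $\E e^{\gamma S/2}\le\sqrt{1+\gamma/\lambda}$,
\[
\PP(\gamma X_H>0)\le\E e^{\gamma X_H/2}
\le e^{-H(\sqrt{\lambda+\gamma}-\sqrt\lambda)^2/2}.
\]
For $H\ge D^2\ge1$, this is at most $Ce^{-c|z|}$. By (\ref{dom}), $\int\delta(p)\,dp\le C$ for large $D$. Consequently
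\[
J(D)\le J(D,H)\le J(D)+C/H .
\]
When $H/D^2\to\infty$, Theorem \ref{T3} gives the limit $1$. $\blacksquare$

\end{document}
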